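\documentclass[11pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\E}[1]{\mathbb{E}\left[#1\right]}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\toDist}{\xrightarrow{\mathrm{d}}}

\title{A short proof of the central limit theorem\\
for multilevel Monte Carlo methods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the central limit theorem (CLT) of Hoel and
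Krumscheid for the variance minimizing multilevel Monte Carlo (MLMC)
estimator. The proof does not determine the asymptotic variance of the
estimator and never compares the rates $\alpha,\beta,\gamma$. It rests on an
elementary bound for the share of the variance carried by one sample. The
two extra hypotheses previously imposed when $\gamma>\beta$ turn out to be
unnecessary, and the CLT for the mass-shifted estimator follows as well.
\end{abstract}

\section{Introduction}

Multilevel Monte Carlo (MLMC), due to Heinrich~\cite{Heinrich} and
Giles~\cite{Giles08}, estimates an expectation from many cheap samples of a
coarse approximation and fewer samples of increasingly expensive corrections;
see~\cite{Giles15} for a survey. Gaussian confidence intervals for the method
require a central limit theorem (CLT) in which the number of levels grows.
Hoel and Krumscheid~\cite{HK} proved one without assuming uniform
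integrability. In this note we prove their theorem, under fewer hypotheses,
in about a page. The only outside result used is Lindeberg's classical CLT.

\subsection{Main result}

Let $X,X_0,X_1,\ldots$ be real, square integrable random variables. Put
$X_{-1}:=0$, $\Delta_\ell X:=X_\ell-X_{\ell-1}$ and
$V_\ell:=\Var(\Delta_\ell X)$, and let $C_\ell>0$ be the cost of one sample
of $\Delta_\ell X$. The setting is that of~\cite{HK}.

\begin{assumption}\label{ass:rates}
For some $\alpha,\beta,\gamma,c_\alpha>0$ with
$\min(\beta,\gamma)\le2\alpha$,
\begin{itemize}
\item[(i)] $|\E{X-X_\ell}|\le c_\alpha2^{-\alpha\ell}$ for all $\ell\ge0$,
\item[(ii)] $V_0>0$ and $V_\ell=\cO(2^{-\beta\ell})$,
\item[(iii)] $C_\ell=\Theta(2^{\gamma\ell})$, that is,
$2^{-\gamma\ell}C_\ell$ stays between two positive constants.
\end{itemize}
\end{assumption}

\begin{definition}[Variance minimizing MLMC estimator]\label{def:mlmc}
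Let $S_k:=\sum_{\ell=0}^k\sqrt{V_\ell C_\ell}$. For $\epsilon>0$, set
\begin{equation}\label{eq:LM}
L:=\max\left(\left\lceil\frac{\log_2(c_\alpha/\epsilon)}{\alpha}
\right\rceil,1\right),\qquad
M_\ell:=\max\left(\left\lceil\epsilon^{-2}S_L\sqrt{V_\ell/C_\ell}\,
\right\rceil,1\right),
\end{equation}
and
\[
\cA_{ML}:=\sum_{\ell=0}^L\frac1{M_\ell}\sum_{i=1}^{M_\ell}\Delta_\ell X^i,
\]
where the samples $\Delta_\ell X^i$ are mutually independent and
$\Delta_\ell X^i$ has the law of $\Delta_\ell X$.
\end{definition}

The estimator has mean $\E{X_L}$ and variance
$\sigma^2:=\sum_{\ell=0}^LV_\ell/M_\ell>0$. Let
$Z_\ell:=(\Delta_\ell X-\E{\Delta_\ell X})/\sqrt{V_\ell}$, with $Z_\ell:=0$
if $V_\ell=0$, and define
\[
\varphi_\ell(t):=\E{Z_\ell^2\,\ind{Z_\ell^2>t}},\qquad
T_\ell:=2^{(2\alpha-\gamma)\ell}S_\ell^2 .
\]
Each $\varphi_\ell$ takes values in $[0,1]$ and decreases to $0$ as
$t\to\infty$. Neither $\varphi_\ell$ nor $T_\ell$ depends on $\epsilon$.

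\begin{theorem}[Main result]\label{thm:main}
Let Assumption~\ref{ass:rates} hold, and suppose that
\begin{itemize}
\item[(a)] $\lim_{\ell\to\infty}S_\ell<\infty$, \quad or
\item[(b)] $\lim_{\ell\to\infty}\varphi_\ell(\nu T_\ell)=0$ for every
$\nu>0$.
\end{itemize}
Then
\begin{equation}\label{eq:clt}
\frac{\cA_{ML}-\E{X_L}}{\sqrt{\Var(\cA_{ML})}}\toDist\cN(0,1)
\quad\text{as}\quad\epsilon\downarrow0 .
\end{equation}
\end{theorem}

This contains the four cases of \cite[Theorem~1.1]{HK}. Case (i) there is
$\beta>\gamma$, which implies (a) because
$\sqrt{V_\ell C_\ell}=\cO(2^{(\gamma-\beta)\ell/2})$. Case (ii) assumes (a).
Cases (iii) and (iv), for $\beta=\gamma$ and $\gamma>\beta$ respectively,
assume (b). Case (iv) also requires
\begin{equation}\label{eq:extra}
\beta<2\alpha\qquad\text{and}\qquad
\lim_{k\to\infty}S_k2^{(\upsilon-\gamma)k/2}>1
\ \text{ for some }\upsilon\in[\beta,2\alpha),
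\end{equation}
which we do not need.

\begin{remark}\label{rem:base}
Condition (b) is the tail condition of \cite[Theorem~2.6]{HK}, from which
cases (iii) and (iv) are deduced there. In \cite[eq.~(4)]{HK} it is printed
with $e^{(2\alpha-\gamma)\ell}$ in place of $2^{(2\alpha-\gamma)\ell}$. If
$\gamma\ge2\alpha$, the printed condition implies (b), so
Theorem~\ref{thm:main} covers both readings. If $\gamma<2\alpha$, the base
must be read as $2$: Example~\ref{ex:base} shows that the statement with base
$e$ is false for every triplet with $\beta\le\gamma<2\alpha$.
\end{remark}

\subsection{Probability of failure}

The asymptotic variance is not needed to apply the theorem either. The
choices~\eqref{eq:LM} give $|\E{X-X_L}|\le\epsilon$ and $\sigma\le\epsilon$.
With $\Phi$ the standard normal distribution function, \eqref{eq:clt}
therefore yields
\[
\limsup_{\epsilon\downarrow0}\,
\mathbb{P}\bigl(|\cA_{ML}-\E{X}|\ge(1+z)\epsilon\bigr)\le2(1-\Phi(z)),
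\qquad z>0 .
\]

\subsection{The mass-shifted MLMC estimator}

Fix $\xi>0$, and put $g(s):=(s+1)(\log(s+1))^{1+\xi}$ and
$\widetilde S_k:=\sum_{\ell=0}^k\sqrt{V_\ell C_\ell}/g(S_\ell)$. The
mass-shifted estimator $\widetilde\cA_{ML}$ of~\cite{HK} is obtained from
Definition~\ref{def:mlmc} by using the sample sizes
\[
\widetilde M_\ell:=\max\left(\left\lceil\epsilon^{-2}\widetilde S_L\,
g(S_\ell)\sqrt{V_\ell/C_\ell}\,\right\rceil,1\right).
\]
Our argument also gives the CLT part of \cite[Theorem~1.2]{HK}; see
Section~\ref{sec:shift}.

\begin{corollary}[CLT for mass-shifted MLMC]\label{cor:shift}
Under Assumption~\ref{ass:rates} alone, \eqref{eq:clt} holds with
$\widetilde\cA_{ML}$ in place of $\cA_{ML}$.
\end{corollary}

\subsection{Literature review}

Ben Alaya and Kebaier~\cite{BAK} proved a CLT for the multilevel Euler
method. In abstract settings, Collier et al.~\cite{Collier} obtained one from
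moment bounds of order above two, and Giorgi, Lemaire and
Pag\`es~\cite{GLP} from uniform integrability. Zheng and Glynn~\cite{ZG}
treated stratified debiased estimators. We know of no proof of the theorem
of~\cite{HK} other than the original one.

That proof first establishes $\sigma^2/\epsilon^2\to1$ by an analysis in
three cases (Lemma~2.3 there), and this is where \eqref{eq:extra} enters. It
then converts Lindeberg's condition into an equivalent one with unrounded
weights (Corollary~2.4). The converted condition is checked by dominated
convergence when $S_\ell$ is bounded (Theorem~2.5), and with an
$\epsilon$-dependent intermediate level otherwise (Theorem~2.6).

We take from~\cite{HK} the grouping of Lindeberg's sum by levels, the
separate treatment of coarse and fine levels, and the estimate of the
variance lost by rounding, cf.\ \cite[eq.~(23)]{HK}. The new observation is
that this loss need not be small. Counted only up to level $\ell$, it lowers
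the truncation threshold on level $\ell$ by at most a constant. That
threshold is always at least $1$, so the constant can be absorbed. This
removes the variance limit with its three cases, the conversion step and the
hypotheses~\eqref{eq:extra}. The following example shows that
dropping~\eqref{eq:extra} is a real gain.

\begin{example}
Let $\beta<2\alpha<\gamma$, $C_\ell=2^{\gamma\ell}$ and
$V_\ell=(\ell+1)2^{-2\alpha\ell}$. Take independent symmetric signs $Z_j$,
let $X_\ell=\sum_{j\le\ell}\sqrt{V_j}Z_j$, and let $X$ be the $L^2$ limit.
Then Assumption~\ref{ass:rates} holds and
$S_\ell=\Theta(\sqrt{\ell+1}\,2^{(\gamma/2-\alpha)\ell})\to\infty$. Since
$Z_\ell^2=1$ and $T_\ell=\Theta(\ell+1)$, condition (b) holds. However,
$S_k2^{(\upsilon-\gamma)k/2}\to0$ for every $\upsilon<2\alpha$, so
\eqref{eq:extra} fails.
\end{example}

\section{Theory}

We use the following form of \cite[Theorem~27.2]{Billingsley}, obtained by
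applying that theorem along an arbitrary sequence $\epsilon_n\downarrow0$.

\begin{theorem}[Lindeberg]\label{thm:lindeberg}
For each $\epsilon>0$, let $(Y_{\epsilon,n})_n$ be a finite family of
independent centered random variables whose variances sum to $1$. Suppose
that, for every $\nu>0$,
\[
\Lambda(\epsilon,\nu):=\sum_n
\E{Y_{\epsilon,n}^2\ind{Y_{\epsilon,n}^2>\nu}}\to0
\quad\text{as}\quad\epsilon\downarrow0 .
\]
Then $\sum_nY_{\epsilon,n}\toDist\cN(0,1)$ as $\epsilon\downarrow0$.
\end{theorem}

Call a level $\ell$ \emph{active} if $V_\ell>0$; the other levels contribute
nothing to $\cA_{ML}-\E{X_L}$. For an active level $\ell\le L$, put
\[
p_\ell:=\frac{V_\ell}{\sigma^2M_\ell},\qquad
R_\ell:=\frac{M_\ell}{p_\ell}=\frac{\sigma^2M_\ell^2}{V_\ell}.
\]
Thus $p_\ell$ is the share of the variance carried by level $\ell$, and
$1/R_\ell$ is the share carried by one of its samples. The $p_\ell$ sum to
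$1$, so $R_\ell\ge M_\ell\ge1$. The left-hand side of~\eqref{eq:clt} is a sum
of independent terms, with $M_\ell$ copies of $Z_\ell/\sqrt{R_\ell}$ from
each active level $\ell\le L$. Its Lindeberg sum is therefore
\begin{equation}\label{eq:Lambda}
\Lambda(\epsilon,\nu)
=\sum_{\ell\le L,\ V_\ell>0}p_\ell\,\varphi_\ell(\nu R_\ell).
\end{equation}
We write $\lambda:=\epsilon^{-2}S_L$, and $m_j:=\lambda\sqrt{V_j/C_j}$ for
the unrounded sample sizes. On every level, active or not,
\begin{equation}\label{eq:round}
m_j\le M_j\le m_j+1\qquad\text{and}\qquad\lambda^2V_j=C_jm_j^2 .
\end{equation}

\begin{lemma}\label{lem:share}
Under Assumption~\ref{ass:rates} there is a constant $c>0$ such that
$R_\ell\ge cT_\ell$ for all $\epsilon<c_\alpha$ and all active $\ell\le L$.
\end{lemma}

\begin{proof}
As $C_\ell=\Theta(2^{\gamma\ell})$, there is a constant $K>0$ with
$\sum_{j\le\ell}C_j\le KC_\ell$ for all $\ell$. By~\eqref{eq:round} and the
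inequality $m^2/(m+1)\ge m-1$,
\[
C_\ell R_\ell\ \ge\ \lambda^2\sigma^2
\ \ge\ \sum_{j=0}^{\ell}\frac{C_jm_j^2}{m_j+1}
\ \ge\ \sum_{j=0}^{\ell}C_j(m_j-1)
\ \ge\ \lambda S_\ell-KC_\ell .
\]
Since $R_\ell\ge1$ and $S_L\ge S_\ell$, it follows that
\[
(1+K)R_\ell\ \ge\ R_\ell+K\ \ge\ \epsilon^{-2}S_\ell^2/C_\ell .
\]
Finally, $C_\ell=\cO(2^{\gamma\ell})$, and \eqref{eq:LM} gives
$\epsilon^{-1}\ge2^{\alpha(\ell-1)}/c_\alpha$ for $\ell\le L$ and
$\epsilon<c_\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $\nu>0$ and $k\in\mathbb{N}$. On each fixed active level,
$R_\ell\ge M_\ell\ge\epsilon^{-2}S_0\sqrt{V_\ell/C_\ell}\to\infty$ as
$\epsilon\downarrow0$. Hence the terms of~\eqref{eq:Lambda} with $\ell\le k$
tend to $0$, and it remains to bound those with $\ell>k$.

Suppose (a) holds. For small $\epsilon$ we have $m_0\ge1$, so
$\sigma^2\ge V_0/(2m_0)=S_0/(2\lambda)$. Also
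$V_\ell/M_\ell\le\sqrt{V_\ell C_\ell}/\lambda$. Thus
$p_\ell\le2\sqrt{V_\ell C_\ell}/S_0$, and $\varphi_\ell\le1$ gives
\[
\limsup_{\epsilon\downarrow0}\Lambda(\epsilon,\nu)
\le\frac2{S_0}\sum_{\ell>k}\sqrt{V_\ell C_\ell}.
\]
Suppose (b) holds. Then Lemma~\ref{lem:share} and $\sum p_\ell=1$ give
\[
\limsup_{\epsilon\downarrow0}\Lambda(\epsilon,\nu)
\le\sup_{\ell>k}\varphi_\ell(c\nu T_\ell).
\]
In either case the right-hand side tends to $0$ as $k\to\infty$, and
Theorem~\ref{thm:lindeberg} yields~\eqref{eq:clt}.
\end{proof}

\begin{remark}
Every term of the normalized estimator has variance at most
$\nu+\Lambda(\epsilon,\nu)$, so the largest of these variances tends to $0$.
We thus also recover the ``extended CLT condition'' of
\cite[Theorems~2.5 and~2.6]{HK}.
\end{remark}

\subsection{CLT for the mass-shifted MLMC estimator}\label{sec:shift}

\begin{proof}[Proof of Corollary~\ref{cor:shift}]
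As noted in~\cite{HK}, replacing the costs $C_\ell$ in
Definition~\ref{def:mlmc} by $C_\ell/g(S_\ell)^2$ turns $S_k$ into
$\widetilde S_k$ and $M_\ell$ into $\widetilde M_\ell$. Our proof under (a)
does not use Lemma~\ref{lem:share} and is valid for arbitrary positive costs.
So it suffices to show that $\widetilde S_k$ is bounded. Since $g$ is
increasing and $S_0>0$,
\[
\widetilde S_k=\widetilde S_0+\sum_{\ell=1}^k
\frac{S_\ell-S_{\ell-1}}{g(S_\ell)}
\le\widetilde S_0+\int_{S_0}^\infty\frac{ds}{g(s)}<\infty .\qedhere
\]
\end{proof}

\subsection{The base in the tail condition}

The last example justifies Remark~\ref{rem:base}. It plays no part in the
proofs above.

\begin{example}\label{ex:base}
Let $0<\beta\le\gamma<2\alpha$, and put $\delta:=2\alpha-\gamma>0$ and
$r:=2^{(\gamma-\beta)/2}\ge1$. Take $c_\alpha=1$, $C_\ell=2^{\gamma\ell}$ and
$V_\ell=2^{-\beta\ell}$, so that $S_\ell=\sum_{j\le\ell}r^j\to\infty$. With
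$h_\ell:=(5/2)^{\delta\ell}S_\ell^2\ge1$, let the $Z_\ell$ be independent and
symmetric with
\[
\mathbb{P}(Z_\ell^2=h_\ell)=1/h_\ell,\qquad
\mathbb{P}(Z_\ell=0)=1-1/h_\ell .
\]
Let $X_\ell=\sum_{j\le\ell}\sqrt{V_j}Z_j$, and let $X$ be the $L^2$ limit.
Assumption~\ref{ass:rates} holds. If $\gamma>\beta$, then \eqref{eq:extra}
holds with $\upsilon=\beta$, the limit being $r/(r-1)$. Since $5/2<e$, for
each $\nu>0$ we have $\varphi_\ell(\nu e^{\delta\ell}S_\ell^2)=0$ for all
large $\ell$. So the tail condition with base $e$ is satisfied.

We show that \eqref{eq:clt} fails along $\epsilon=2^{-\alpha L}$,
$L=1,2,\ldots$ For $\ell\le L$ we have
$m_\ell=2^{2\alpha L-\gamma\ell}r^\ell S_L\ge1$, and so $M_\ell\le2m_\ell$.
Using $S_\ell\ge r^\ell$ and $S_L\le(L+1)r^L$, we get
\[
M_\ell/h_\ell\le2(L+1)\,(2^{2\alpha}r)^{L-\ell}(4/5)^{\delta\ell}.
\]
Choose $\theta\in(0,1)$ so close to $1$ that
$\rho:=(2^{2\alpha}r)^{1-\theta}(4/5)^{\delta\theta}<1$. By a union bound,
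all samples on the levels $\theta L<\ell\le L$ vanish, except on an event of
probability at most $2(L+1)^2\rho^L\to0$. Off that event the normalized
estimator equals $W_L$, its part coming from the levels $\ell\le\theta L$.

On the other hand, $m_\ell\le M_\ell\le2m_\ell$ gives
$p_\ell\ge r^\ell/(2S_L)$. At least $(1-\theta)L$ of the $L+1$ levels exceed
$\theta L$, and $r^\ell$ is nondecreasing. Hence
\[
\E{W_L^2}=1-\sum_{\theta L<\ell\le L}p_\ell
\le1-\frac{(1-\theta)L}{2(L+1)}\le1-\frac{1-\theta}4 .
\]
If \eqref{eq:clt} held, then $W_L\toDist\cN(0,1)$, and Fatou's lemma would
give $\liminf_L\E{W_L^2}\ge1$, a contradiction.
\end{example}

\end{document}
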